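# Reinforcement Learning without a Common State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that condition on a common state can be driven away from a statically stable Nash equilibrium. This paper asks what happens when each algorithm computes its own state from its own data. In a smooth duopoly with correlated private signals, I show that instability requires either common knowledge or forgetting. If no commonly known event is informative about output, long enough recall of raw signals makes the stage-game equilibrium attracting, whatever else the algorithms remember. The same mechanism makes this equilibrium isolated among all equilibria of the repeated game, at every discount factor. I also find the exact asymptotic amount of recall required. In the leading case it is $T(\log T)^2/(8\log(1/r))$, where $T=1/(1-\delta)$ and $r$ is the decay rate of higher-order expectations.

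**JEL classification.** C73, D43, D82, D83.

**Keywords.** Multi-Agent Reinforcement Learning, Private Monitoring, Collusion, Imperfect Recall, Higher-Order Beliefs.

## 1. Introduction

A firm that delegates its decisions to a learning algorithm also decides what that algorithm remembers. The algorithm compresses its observations into a state and learns a policy from states to actions. Each firm builds this state from its own sales and its own record of prices. Can algorithms coordinate on leaving the competitive outcome when they do not know each other's state?

Possnig (2022) shows that the choice of state matters. If Cournot competitors condition on last period's price, a statically stable Nash equilibrium remains stable. If they condition on a *direction-switching* state, it can become unstable and is then never learned. In both cases the state is assumed to be common. This assumption is delicate. The leading direction-switching state is the parity of the number of low prices so far, so one misread price puts the firms out of step.

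I remove the assumption. The results depend on a number $r\in[0,1]$. Take the evidence about output in one firm's signal, then the rival's expectation of that evidence, then the first firm's expectation of this expectation, and so on. The sequence decays at rate $r$. One has $r=1$ only if some commonly known event is informative about output. Arbitrarily small independent reading errors give $r<1$.

Say that a state has *recall $k$* if it holds the last $k$ signals in raw form, together with an arbitrary summary of earlier ones. My first result is that when $r<1$, a finite recall makes the stage-game equilibrium attracting for all summaries at once. The size of the basin, the speed of convergence and the sensitivity to estimation bias are bounded independently of the state spaces. Thus giving the algorithms more of their own data removes an instability. With a common state, the instability would persist however much recall is added.

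My second result concerns rational firms, which forget nothing. When $r<1$, the repeated game has no other equilibrium whose quantities stay close to the stage-game equilibrium. This holds at every discount factor, and it allows mixing, unbounded memory and any pre-play correlation device. It can fail under public monitoring.

My third result identifies the least recall $k^*$ that guarantees stability, as the horizon $T=1/(1-\delta)$ grows.

| Monitoring | Required recall $k^*$ |
|---|---|
| Independent signals | $0$ |
| Dependent signals, $r=0$ | $\sim \frac12 T\log T$ |
| $0<r<1$ | $\sim T(\log T)^2/\big(8\log(1/r)\big)$ |
| $r=1$ | $\infty$ |

Demand and cost parameters do not enter the leading terms.

The intuition is as follows. Apart from static reactions, which die out, a firm departs from the Nash quantity only to influence its rival's later behavior. The rival in turn departs only to influence the first firm's still later behavior. Each new link in this chain passes all earlier evidence through one more expectation. A chain of $d$ links therefore carries a factor of about $r^{d^2/2}$, which outweighs any exponential gain from patience. Forgetting breaks this argument. Once many signals have been compressed into one bit, they decay together as one signal would, and the chain can start again.

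### Relation to the Literature

The closest work is Possnig (2022), from which I take the learning dynamics, the linearization at the stage-game equilibrium, and the question of how stability depends on the state. Possnig (2026) develops that analysis for Bertrand competition. Calvano et al. (2021) give simulation evidence under imperfect public monitoring. Ashkenazi-Golan et al. (2024) prove folk theorems for learners under perfect and public monitoring. They point out that private monitoring differs because there is no common state, and they treat it through examples. Wang and Wu (2026) find, for a different learning rule, that longer public recall favors collusion. I know of no earlier classification of stability over all private state variables.

Secondly, the paper relates to repeated games with private monitoring. The anti-folk theorem of Matsushima (1991) assumes conditionally independent signals and a restricted class of pure strategies. That of Pęski (2012) restricts the complexity of strategies. Proposition 2 needs none of these restrictions, but it is local and uses smooth payoffs. It is therefore compatible with the folk theorem of Sugaya (2022). Mailath and Morris (2002, 2006) showed that small private noise can destroy coordination on strategies with unbounded recall. The fragility of the parity state in Section 4 is a learning counterpart of their observation.

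Thirdly, several tools are borrowed. Iterated expectations are treated as a Markov operator following Samet (1998), and Lemma 1 is a version of the link between maximal correlation and common knowledge in Witsenhausen (1975). The orthogonality argument in Lemma 5 is in the spirit of Sugaya and Wolitzky (2023). The norm used to prove Proposition 1 is due to Rota and Strang (1960).

Section 2 sets up the model and Section 3 states the general results. Section 4 applies them to a Cournot game, and Section 5 concludes. Appendix A develops the stability estimates, and Appendix B contains the remaining proofs.

## 2. Reinforcement Learning with Private States

Two firms repeatedly choose quantities in $[0,\bar q]$ and discount with $\delta\in(0,1)$. A firm selling $q$ against $q'$ has expected profit $u(q,q')$. Given aggregate quantity $Q$, signals $(y^1,y^2)$ are drawn from a finite set $Y^2$ with probability $p(y^1,y^2|Q)$. Firm $i$ observes $y^i$.

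**Assumption 1.**

1. *The functions $u$ and $p$ are $C^3$. The law $p$ is symmetric in $(y^1,y^2)$. Its support $Z$ does not depend on $Q$ and projects onto $Y$.*
2. *Some interior $q_N$ is the unique maximizer of $u(\cdot,q_N)$. At $(q_N,q_N)$, one has $u_{11}<-|u_{12}|$ and $u_2\ne0$.*
3. *The marginal law $p(y|Q)$ has a nonzero derivative at $Q_N=2q_N$.*

This assumption is maintained throughout. Public monitoring is the case where $Z$ is the diagonal. Write

$$b=-\frac{u_{12}}{u_{11}}\in(-1,1),\qquad c=-\frac{u_2}{u_{11}},\qquad p(y)=p(y|Q_N),\qquad \ell(y)=\frac{\partial_Q\, p(y|Q_N)}{p(y)}.$$

Here $b$ is the slope of the static best response, and $\ell$ is the score, which has mean zero. Define

$$(H\phi)(y)=\mathbb E[\phi(y^2)\mid y^1=y,\ Q_N],\qquad \iota_n=\|H^n\ell\|_2,\qquad r=\lim_n \iota_n^{1/n}.$$

The operator $H$ is a self-adjoint contraction of $L^2(p)$. Hence $r$ is the largest modulus of an eigenvalue whose eigenspace is not orthogonal to $\ell$. The sequence $\iota_n$ is nonincreasing, and $\iota_n\le\iota_0r^n$.

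Call $D\subset Y$ *public* if $y^1\in D\Leftrightarrow y^2\in D$ on $Z$.

**Lemma 1.** *One has $r=1$ if and only if the probability of some public event has a nonzero derivative at $Q_N$. In particular, $r<1$ if $Z=Y^2$.*

*Proof.* If $H\phi=\pm\phi$, then $\mathbb E(\phi(y^1)\mp\phi(y^2))^2=0$, so $\phi(y^1)=\pm\phi(y^2)$ on $Z$. With the minus sign, symmetry gives $\phi$ mean zero at every $Q$, so $\langle\phi,\ell\rangle=0$. The eigenspace with the plus sign is spanned by the indicators of public events. Finally, $\langle 1_D,\ell\rangle$ is the derivative of the probability of $D$. □

**Definition 1.** *A state variable with recall $k\ge0$ for firm $i$ consists of a finite set $\Sigma^i$ of summaries and a kernel $\tau^i(\sigma'|\sigma,y)$. Its state space is $S^i=\Sigma^i\times Y^k$. After the firm's own signal $y$, the state moves as*

$$(\sigma,y_1,\dots,y_k)\ \longmapsto\ (\sigma',y_2,\dots,y_k,y),\qquad \sigma'\sim\tau^i(\cdot|\sigma,y_1).$$

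*For $k=0$, read $y$ for $y_1$. The firms randomize independently. A pair of state variables comes with a closed communicating class $\mathcal R$ of the chain of summary pairs, which projects onto $\Sigma^1$ and $\Sigma^2$.*

Recall $0$ is no restriction. Recall $k+1$ implies recall $k$, with $(\sigma,y_1)$ as the summary. If $\tau^i$ is deterministic, increasing $k$ only adds information, since the firm can feed the stored signals through $\tau^i$ itself. The two firms may use different state variables, and the choice of $\mathcal R$ lets them share a calendar.

A policy profile is a function $\rho:S\to[0,\bar q]$ on the disjoint union $S=S^1\sqcup S^2=\Sigma\times Y^k$, where $\Sigma=\Sigma^1\sqcup\Sigma^2$. Under any $\rho$, the joint state is an irreducible chain on $\mathcal R\times Z^k$. Let $C^\rho(s,s')$ be the stationary probability that the rival is in state $s'$, given own state $s$. Let $(A_yf)(s)$ be the expected value of $f$ at the firm's next state, given $s$ and its own signal $y$.

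I allow either of two standard critics. The *Q-learning critic* treats the firm's own state as if it were Markov (Singh, Jaakkola and Jordan 1994). It solves

$$\mathcal Q(s,q)=\sum_{s'}C^\rho(s,s')\Big[u(q,\rho(s'))+\delta\sum_y p\big(y\,|\,q+\rho(s')\big)(A_yV)(s)\Big],\qquad V=\max_q\mathcal Q(\cdot,q).$$

The *rollout critic* (Jaakkola, Singh and Jordan 1994) is

$$\mathcal Q(s,q)=\sum_{s'}C^\rho(s,s')W^\rho(s,s',q),$$

where $W^\rho$ is the true discounted profit from selling $q$ today when all other choices follow $\rho$.

For either critic, let $B(\rho)(s)=\arg\max_q\mathcal Q(s,q)$. The learning dynamics are

$$\dot\rho\in B(\rho)-\rho+g(t),\tag{1}$$

where $g$ is an estimation bias. With a common state and the Q-learning critic, (1) is the state-dependent best-response dynamic of Possnig (2022). That paper derives it from actor-critic learning, assuming that the estimated critic tracks its target. I take (1) as the model.

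Let $\rho_N\equiv q_N$, and define

$$P=\sum_yp(y)A_y,\qquad L=\sum_yp(y)\ell(y)A_y,\qquad K=\delta L(I-\delta P)^{-1},\qquad C=C^{\rho_N}.$$

Lemmas 2 and 3 show that $B(\rho_N)=\rho_N$, and that the derivative of $B$ there is

$$J=(b+cK)C\quad\text{(Q-learning)},\qquad J=C(b+cK)\quad\text{(rollout)}.\tag{2}$$

These two matrices have the same eigenvalues. Call $\rho_N$ *stable* if all of them have real part below one, and *unstable* if one has real part above one.

## 3. Limiting Behavior

Let $\|\cdot\|$ be the supremum norm, and put

$$a=\frac{|c|}{1-|b|},\qquad \Delta_k=\frac{\delta^{k+1}}{1-\delta}\sum_{d=0}^k\binom kd a^{d+1}\iota_0\iota_1\cdots\iota_d.\tag{3}$$

**Proposition 1.** *Suppose $r<1$. Then $\Delta_{k_0}<1$ for some $k_0$. For any such $k_0$ there are $\eta,\alpha,M>0$, depending only on $(u,p,\delta,k_0)$, with the following property. Take any pair of state variables with recall at least $k_0$, and either critic. If $\|\rho(0)-\rho_N\|\le\eta$ and $\gamma=\sup_t\|g(t)\|\le\eta$, every solution of (1) satisfies*

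$$\|\rho(t)-\rho_N\|\le M\big(e^{-\alpha t}\|\rho(0)-\rho_N\|+\gamma\big)\qquad\text{for all }t\ge0.$$

**Proof Sketch of Proposition 1.** Complete proofs for this section are in Appendix B. Beliefs about the rival's summary may be very sensitive to policies, so I treat them as arbitrary. Beliefs about the rival's last $k_0$ signals are always close to $H^{\otimes k_0}$. Iterated best responses expand into chains of incentives. A chain of $d$ links within $k_0$ periods is damped by $\iota_1\cdots\iota_d$, and a longer chain is discounted by at least $\delta^{k_0+1}$. The number $\Delta_{k_0}$ bounds the total weight of the chains that last long enough for something to be forgotten.

Because the argument uses nothing about the summary, it also applies when the summary is the entire past. Consider the repeated game in which each firm observes only its own quantities and signals. Before play, the firms may receive private messages with any joint distribution on standard Borel spaces. This covers mixed strategies.

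**Proposition 2.** *Suppose $r<1$. There is $\eta>0$, depending only on $(u,p,\delta)$, such that the following holds. In any Nash equilibrium in which all quantities are almost surely within $\eta$ of $q_N$, all quantities almost surely equal $q_N$.*

Under private monitoring, therefore, collusion cannot be arbitrarily small. Any collusive scheme must sometimes call for a quantity at a fixed distance from the competitive one.

Now let $k^*(\delta)$ be the least $k$ such that $\rho_N$ is stable for every pair of state variables with recall $k$. Set $k^*(\delta)=\infty$ if there is no such $k$.

**Proposition 3.** *Let $T=1/(1-\delta)$.*

1. *If $y^1$ and $y^2$ are independent given $Q_N$, then $k^*(\delta)=0$ for every $\delta$.*
2. *If they are dependent and $r=0$, then $k^*(\delta)=\frac12T\log T+O(T)$ as $\delta\to1$.*
3. *If $0<r<1$, then as $\delta\to1$,*
$$k^*(\delta)=(1+o(1))\,\frac{T(\log T)^2}{8\log(1/r)}.$$
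4. *If $r=1$, then $k^*(\delta)=\infty$ for all $\delta$ close to one.*

**Proof Sketch of Proposition 3.** At $\rho_N$, chains with the same number of links but different dates are orthogonal. This replaces the counts in (3) by their square roots and gives the upper bounds. For the lower bounds, each firm collects about $T$ signals, holds them as long as recall requires, and then compresses them into one bit. The best compression is the sign of an explicit martingale, whose $L^1$ norm matches the upper bound to leading order.

Part 2 includes independent private signals together with a public sunspot. Comparing it with part 1, a public signal that says nothing about output is enough to let patient, forgetful algorithms leave the competitive outcome.

## 4. Private Prices in a Cournot Game

Take the game of Possnig (2022), in which the price is low with probability $h(Q)\in(0,1)$ and high otherwise. Suppose each firm independently misreads the price with probability $\varepsilon<1/2$, while expected profits are unchanged. A firm then reads a low price with probability $h_\varepsilon=\varepsilon+(1-2\varepsilon)h$. Evaluating at $Q_N$,

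$$r=\frac{(1-2\varepsilon)^2h(1-h)}{h_\varepsilon(1-h_\varepsilon)},$$

which lies in $(0,1)$ when $\varepsilon>0$.

Let both firms run the same deterministic state variable with values $\{A,B\}$, each on its own readings. Let $P_{sB}(Q)$ be the probability of moving from $s$ to $B$, and put

$$\xi=P_{BB}-P_{AB},\qquad \mu=\frac{\delta\,\xi'(Q_N)}{1-\delta\,\xi(Q_N)}.$$

**Proposition 4.** *Let $\kappa$ be the stationary correlation between the two firms' states under $\rho_N$. The eigenvalues of $J$ are $\pm b$ and $\pm\kappa(b+c\mu)$.*

*Proof.* On functions that are constant for each firm, $K$ vanishes and $C$ exchanges the firms. This gives $\pm b$. Modulo these functions, $P$ and $L$ multiply by $\xi(Q_N)$ and $\xi'(Q_N)$, so $K$ multiplies by $\mu$. On the same quotient, $C$ exchanges the firms and multiplies by $\kappa$. □

With a common state, $\kappa=1$, and $b+c\mu$ is the eigenvalue behind Possnig (2022, Proposition 3). That paper's direction-switching state $S^*$ changes value after each low price. For any $\varepsilon>0$, the two firms' copies of $S^*$ follow a random walk on $\mathbb Z_2^2$ whose steps have full support. The stationary law is uniform, so $\kappa=0$ and $\rho_N$ is stable.

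The next result shows that Proposition 2 needs its hypothesis.

**Proposition 5.** *Let $\varepsilon=0$ and $b+c\mu>1$. For every $\eta>0$ there is a perfect public equilibrium whose quantities are all within $\eta$ of $q_N$, and not all equal to $q_N$.*

*Proof.* I use the recursion of Abreu, Pearce and Stacchetti (1990). Let $w$ be next period's value in state $B$ minus that in state $A$. For small $w$, the one-shot game with payoffs $u+\delta P_{sB}w$ has a symmetric equilibrium $q_s(w)$ near $q_N$, which solves

$$u_1(q,q)+\delta P'_{sB}(2q)w=0.$$

The current difference in values is then

$$\Phi(w)=u(q_B,q_B)-u(q_A,q_A)+\delta\big(P_{BB}(2q_B)-P_{AB}(2q_A)\big)w.$$

Here $\Phi(0)=0$, and $\Phi'(0)=c\delta\xi'/(1-b)+\delta\xi$ exceeds one by hypothesis. So for small $w_0\neq0$, the sequence $w_{t+1}=\Phi^{-1}(w_t)$ decreases in modulus.

Play $q_s(w_{t+1})$ in state $s$ at date $t$. The true differences in values and the sequence $w_t$ are bounded solutions of the same discounted linear recursion, so they coincide. Hence no one-shot deviation is profitable. Finally, $q_A\ne q_B$ because $\xi'\ne0$. □

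### 4.1. Example: Stabilization by Recall

Let costs be zero, the two prices be $5.5$ and $6.5$, capacity be $\bar q=1.02$, and $\delta=0.9$. Let $h$ be smooth, positive, increasing and convex, with $h(Q)=\frac12+6(Q-2)$ for $Q\ge1.96$. Then $u$ is concave in own quantity, $q_N=1$, and $b=c=-\frac12$.

Compare $S^*$ with a one-period punishment state in the style of Green and Porter (1984). A low reading moves $A$ to $B$, and $B$ always returns to $A$. Each firm is in $B$ with probability $1/3$, and both are with probability $(1+r)/(9-3r)$. Hence $\kappa=2r/(3-r)$, where $r=(1-2\varepsilon)^2$. The eigenvalue $\kappa(b+c\mu)$, rounded to two decimals, is as follows.

| State variable | $\varepsilon=0$ | $\varepsilon=0.01$ |
|---|---|---|
| Direction switching | 4.90 | 0 |
| One-period punishment | 1.36 | 1.25 |

Small noise alone does not neutralize the punishment state. Neither does recall alone. At $\varepsilon=0$, the functions of the current punishment state form an invariant subspace of $J$ for every $k$, so the eigenvalue $1.36$ persists. By Proposition 1, any positive noise combined with enough recall makes $\rho_N$ attracting.

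## 5. Conclusion

Algorithms do not need a common state to leave the stage-game equilibrium. Without an informative public event, however, they can do so from nearby policies only if they forget. Restricting what algorithms retain is therefore not always favorable to competition. Under private monitoring, a lower bound on recall secures local stability, while in the example a limit of two states does not.

The results are local and concern two symmetric firms. They do not exclude collusive equilibria far from $q_N$, and they do not say where the algorithms go when $\rho_N$ is unstable. The threshold $k^*$ is a worst case over state variables, and particular ones may need much less recall.

## Appendix A. Best Response Dynamics: Stability Estimates

Write $x=\rho-\rho_N$ and $V_N=u(q_N,q_N)/(1-\delta)$. For operators, $\|\cdot\|$ is the norm induced by the supremum norm. Put $K_0=I$, and $K_m=LP^{m-1}$ for $m\ge1$. Then $K=\sum_{m\ge1}\delta^mK_m$, and $\|K_m\|\le\iota_0$ for $m\ge1$.

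Lemmas 2 and 4 do not use finiteness of $\Sigma$. They hold for bounded measurable functions on any space of summaries.

**Lemma 2.** *Replace $C^\rho$ in the critic by any belief kernel $\hat C$. For small $\|x\|$, the maximizer is unique and*

$$B(\rho)-\rho_N=\begin{cases}(b+cK)\hat Cx+O(\|x\|^2)&\text{(Q-learning)},\\ \hat C(b+cK)x+O(\|x\|^2)&\text{(rollout)}.\end{cases}$$

*The neighborhood and the constants depend only on $(u,p,\delta)$.*

*Proof.* One-period rewards differ from $u(q,q_N)$ by $O(\|x\|)$. Hence, for either critic, continuation values differ from $V_N$ by $O(\|x\|)$. It follows that $\mathcal Q(s,\cdot)-\delta V_N$ is within $O(\|x\|)$ of $u(\cdot,q_N)$ in $C^2$, uniformly in $s$. By Assumption 1, it has a unique maximizer $q_N+\hat x(s)$, and $\hat x=O(\|x\|)$.

For Q-learning, put $v=V-V_N$. Since $u_1(q_N,q_N)=0$, the Bellman equation and the first-order condition give

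$$v=u_2\hat Cx+\delta Pv+O(\|x\|^2),\qquad u_{11}\hat x+u_{12}\hat Cx+\delta Lv=O(\|x\|^2).$$

Solving for $\hat x$ proves the first formula.

For rollouts, let $w(s,s')$ be the true value under $\rho$ minus $V_N$. Let $\mathbf P$ be the joint transition operator under $\rho_N$. Then

$$w(s,s')=u_2x(s')+\delta(\mathbf Pw)(s,s')+O(\|x\|^2).$$

On functions of $s'$ alone, $\mathbf P$ acts as $P$. Therefore

$$w(s,s')=u_2\big((I-\delta P)^{-1}x\big)(s')+O(\|x\|^2).$$

The rival's signal also has score $\ell$, so the first-order condition reads $u_{11}\hat x+u_{12}\hat Cx+u_2\hat CKx=O(\|x\|^2)$. □

**Lemma 3.** *There is a constant $M_p$, depending only on $p$, such that the following holds. For every pair with recall $k$ and every $\rho$, some Markov kernel $\Gamma^\rho$ on $\Sigma$ satisfies*

$$\|C^\rho-\Gamma^\rho\otimes H^{\otimes k}\|\le e^{2M_pk\|x\|}-1.$$

*Proof.* Choose $M_p$ so that, on $Z$, the ratio $p(y^1,y^2|Q)/p(y^1,y^2|Q_N)$ lies between $e^{-M_p\|x\|}$ and $e^{M_p\|x\|}$ whenever $|Q-Q_N|\le2\|x\|$.

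Run the joint chain for $k$ steps from its stationary law. During these steps the summaries absorb only signals that were stored at the start. The probability of a path is therefore a factor that does not involve the $k$ new signal pairs, multiplied by $k$ factors of the form $p(y^1,y^2|Q)$.

Replace each $Q$ by $Q_N$ and sum over paths with the same endpoint. This shows that the stationary law is within a factor $e^{\pm M_pk\|x\|}$ of a product $\nu\otimes p(\cdot,\cdot|Q_N)^{\otimes k}$, where $\nu$ is a probability on summary pairs. Let $\Gamma^\rho$ be the conditional law of one summary given the other under $\nu$. Conditional probabilities then agree up to a factor $e^{\pm2M_pk\|x\|}$. □

In particular, at $\rho_N$ the summaries are independent of the stored signals, and $C=\Gamma\otimes H^{\otimes k}$ exactly.

**Lemma 4.** *Suppose $\Delta_k<1$. There are $\theta<1$ and $M$, depending only on $(u,p,\delta,k)$, such that*

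$$\|(b+cK)C_1\cdots(b+cK)C_n\|\le M\theta^n$$

*for all $n$ and all $C_j=\Gamma_j\otimes H^{\otimes k}$, where the $\Gamma_j$ are arbitrary Markov kernels. The same holds for $C_1(b+cK)\cdots C_n(b+cK)$.*

*Proof.* Let $\Delta_k(\theta)$ be (3) with $a$ replaced by $|c|/(\theta-|b|)$. Choose $\theta\in(|b|,1)$ with $\Delta_k(\theta)<1$.

Write $b+cK=\sum_{m\ge0}w_mK_m$, where $w_0=b$ and $w_m=c\delta^m$ for $m\ge1$. The product expands over words $(m_1,\dots,m_n)$ into the operators $K_{m_1}C_1\cdots K_{m_n}C_n$, with weights $\prod_jw_{m_j}$. Call a word *short* if its entries sum to at most $k$.

*Step 1: the operator of a short word with $d$ nonzero entries has norm at most $\iota_1\cdots\iota_d$.* Say that a signed measure on $\Sigma\times Y^k$ has *tail* $(g_1,\dots,g_t)$ if it equals

$$\nu\otimes g_1p\otimes\cdots\otimes g_tp$$

for some probability $\nu$ on $\Sigma\times Y^{k-t}$. A point mass has the empty tail. Right multiplication acts on tails as follows.

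- The kernel $C_j$ gives the tail $(Hg_1,\dots,Hg_t)$, because $H$ is self-adjoint.
- If $t<k$, then $P$ appends $1$ to the tail and $L$ appends $\ell$. Indeed, the signal absorbed into the summary is one of the coordinates of $\nu$, so $\nu$ is mapped to another probability.

Each row of the operator of a short word therefore has a tail made of ones and of $d$ functions $H^e\ell$, with distinct exponents $e\ge1$. The total variation of the row is the product of the $L^1(p)$ norms of these functions. This is at most $\iota_1\cdots\iota_d$.

*Step 2: summation.* Call a word a *block* if it is a short word followed by one entry that takes the sum above $k$. By Step 1, the operator of a block with $d+1$ nonzero entries has norm at most $\iota_0\iota_1\cdots\iota_d$. Multiply this bound by $\prod_j(|w_{m_j}|/\theta)$, and sum over blocks of all lengths.

The first $d$ nonzero entries are determined by their partial sums, which form a $d$-element subset of $\{1,\dots,k\}$. The last is determined by the total $t>k$, and the block carries the factor $\delta^t$. Each nonzero entry, together with the run of zeros before it, contributes a further factor

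$$\frac{|c|}\theta\sum_{j\ge0}\Big(\frac{|b|}\theta\Big)^j=\frac{|c|}{\theta-|b|}.$$

So the sum over blocks is $\Delta_k(\theta)$. The corresponding sum $M_0$ over short words is finite, since a short word has at most $k$ nonzero entries.

Every word factors uniquely into blocks followed by a possibly empty short word. Hence $\theta^{-n}$ times the norm of the product is at most $M_0/(1-\Delta_k(\theta))$. For the other ordering, remove the two outer factors and enlarge $M$. □

For the next lemma, select a firm by a fair coin and consider its two-sided stationary process under $\rho_N$. The signal $y_t$ takes the state $s_t$ to $s_{t+1}$. Let $\pi$ be the law of $s_0$. On $L^2(\pi)$, the operator $P$ is a contraction and $C$ is a self-adjoint contraction.

**Lemma 5.** *For every pair with recall $k$, all eigenvalues of $J$ have modulus below one if*

$$\Delta'_k=\frac{\delta^{k+1}}{\sqrt{1-\delta^2}}\sum_{d=0}^k\binom kd^{1/2}a^{d+1}\iota_0\cdots\iota_d<1.$$

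*Proof.* Suppose $C(b+cK)x=\lambda x$ with $|\lambda|\ge1$. Then $x=RKx$, where

$$R=c(\lambda-bC)^{-1}C=\sum_{e\ge1}\beta_eC^e,\qquad\sum_e|\beta_e|\le a.$$

Substitute $x=\sum_{m\ge1}\delta^mRK_mx$ into itself, stopping in each term once the indices sum to more than $k$. This gives

$$x=\sum_{d=0}^k\ \sum_{\mathbf m\in\mathcal M_d}\delta^{m_0+\dots+m_d}RK_{m_0}\cdots RK_{m_d}\,x,$$

where $\mathcal M_d$ is the set of positive integer vectors with $m_0+\dots+m_{d-1}\le k<m_0+\dots+m_d$. It suffices to show that, for fixed $e_0,\dots,e_d\ge1$,

$$\Big\|\sum_{\mathbf m\in\mathcal M_d}\delta^{m_0+\dots+m_d}C^{e_0}K_{m_0}\cdots C^{e_d}K_{m_d}\Big\|_{L^2(\pi)}\le\frac{\delta^{k+1}}{\sqrt{1-\delta^2}}\binom kd^{1/2}\iota_0\cdots\iota_d.\tag{4}$$

Expanding each $R$ then yields $\|x\|_2\le\Delta'_k\|x\|_2$, so that $x=0$.

To prove (4), apply the adjoint to a unit vector. For $m\ge1$,

$$(K_m^*f)(s_0)=\mathbb E[f(s_{-m})\ell(y_{-m})\mid s_0].$$

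Consider functions $f\otimes g_1\otimes\dots\otimes g_t$, where $f$ is defined on $\Sigma\times Y^{k-t}$. The operators $C$, $P^*$ and $L^*$ change the tail exactly as in Step 1 of Lemma 4. Each replaces $f$ by a conditional expectation, which does not increase its norm.

Put $n_j=m_j+\dots+m_d$. The adjoint of the term indexed by $\mathbf m$ therefore gives $\delta^{n_0}\mathbb E[X_{\mathbf m}\mid s_0]$, where

$$X_{\mathbf m}=f_{\mathbf m}\prod_{j=0}^d\big(H^{e_{j+1}+\dots+e_d}\ell\big)(y_{-n_j}),\qquad\|f_{\mathbf m}\|_2\le1.$$

Let $\mathcal F_n$ be generated by the identity of the firm, its signals before date $-n$, and its summaries up to date $k-n$. The signals from date $-n$ onward are i.i.d. and independent of $\mathcal F_n$. Since $n_0-m_d\le k$, the variable $f_{\mathbf m}$ is $\mathcal F_{n_0}$-measurable. Hence $\|X_{\mathbf m}\|_2\le\iota_0\cdots\iota_d$.

The $X_{\mathbf m}$ are orthogonal. For $\mathbf m\ne\mathbf m'$, let $n$ be the least integer lying in exactly one of the sets $\{n_j\}$ and $\{n'_j\}$, say the first. The sets have equal size, so $n<n'_0$. Thus both $f_{\mathbf m}$ and $f_{\mathbf m'}$ are $\mathcal F_n$-measurable. The signal $y_{-n}$ enters $X_{\mathbf m}\overline{X_{\mathbf m'}}$ through a single factor of mean zero, so the product has mean zero.

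Finally, $\sum_{\mathcal M_d}\delta^{2n_0}=\binom kd\delta^{2k+2}/(1-\delta^2)$. This proves (4). □

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Choose $\zeta>0$ with $\delta(1+\zeta)<1$. Since $r<1$, there is a constant $M_\zeta$ such that for all $d$,

$$a^{d+1}\iota_0\cdots\iota_d\le(a\iota_0)^{d+1}r^{d(d+1)/2}\le M_\zeta\zeta^d.$$

Hence $\Delta_k\le M_\zeta\delta^{k+1}(1+\zeta)^k/(1-\delta)$, which tends to zero.

Fix $k_0$ with $\Delta_{k_0}<1$, and regard the given pair as having recall exactly $k_0$. Let $\mathcal J$ be the set of operators obtained from (2), for the given critic, by replacing $C$ with $\Gamma\otimes H^{\otimes k_0}$ for an arbitrary Markov kernel $\Gamma$. With $\theta$ and $M$ from Lemma 4, define

$$|x|_*=\sup_{n\ge0}\ \sup_{J_1,\dots,J_n\in\mathcal J}\theta^{-n}\|J_1\cdots J_nx\|.$$

Then $\|x\|\le|x|_*\le M\|x\|$, and $|J'x|_*\le\theta|x|_*$ for every $J'\in\mathcal J$.

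By Lemmas 2 and 3, $B(\rho)-\rho_N=J^\rho x+O(\|x\|^2)$ for some $J^\rho\in\mathcal J$. The constant does not depend on the state variables. Put $\alpha=(1-\theta)/2$. There is therefore a uniform $\eta_1>0$ such that

$$|B(\rho)-\rho_N|_*\le(1-\alpha)|x|_*\qquad\text{whenever }\|x\|\le\eta_1.$$

While a solution of (1) stays in this ball, variation of constants gives

$$|x(t)|_*\le e^{-t}|x(0)|_*+\int_0^te^{-(t-t')}\big((1-\alpha)|x(t')|_*+M\gamma\big)\,dt'.$$

By Gronwall's inequality,

$$\|x(t)\|\le Me^{-\alpha t}\|x(0)\|+M\gamma/\alpha.$$

Choose $\eta$ with $M(1+1/\alpha)\eta<\eta_1$. The solution then never leaves the ball, and the claim follows after enlarging $M$. ∎

### B.2. Proof of Proposition 2

Fix $k_0$ with $\Delta_{k_0}<1$. Include all private randomization in the messages $\omega^1,\omega^2$. Each quantity is then a measurable function of the firm's message and its own past signals.

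Give the firms $k_0$ additional signal pairs before play, drawn independently from $p(\cdot,\cdot|Q_N)$. The strategies ignore them. The profile remains an equilibrium, because for a deviating firm these signals are only a private randomization.

A firm's information is now a state with recall $k_0$. Its summary lists the firm's identity, the date, the message, and all older signals. The equilibrium is a policy $\rho=\rho_N+x$ on these states. Every own signal history has positive probability given any messages. After changing the strategies on a null set of messages, I may therefore assume that $\|x\|$ equals the essential supremum of $|x|$.

Fix regular conditional distributions of each message given the other. Bayes' rule then defines a belief kernel $\hat C$ from own states to rival states, and a kernel $\Gamma$ from own summaries to rival summaries. Given both summaries, the probability of the last $k_0$ signal pairs is a product of $k_0$ factors $p(y^1,y^2|Q)$ with $|Q-Q_N|\le2\|x\|$. As in Lemma 3,

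$$\|\hat C-\Gamma\otimes H^{\otimes k_0}\|\le e^{2M_pk_0\|x\|}-1.$$

For almost every message and every own signal history, $\rho(s)$ maximizes the rollout critic with beliefs $\hat C$. Otherwise the firm would gain by switching to the maximizer at one such history, for a set of messages of positive probability, and responding to signals as before thereafter. Lemma 2 now gives, almost everywhere,

$$x=\hat Jx+e,\qquad\hat J=(\Gamma\otimes H^{\otimes k_0})(b+cK),\qquad\|e\|\le M'\|x\|^2,$$

where $M'$ depends only on $(u,p,\delta,k_0)$.

The operator $\hat J$ preserves equality almost everywhere. Indeed, a null set of rival messages has conditional probability zero given almost every own message. Iterating and using Lemma 4,

$$x=\sum_{n\ge0}\hat J^ne\quad\text{almost everywhere},\qquad\text{so}\qquad\|x\|\le\frac{MM'}{1-\theta}\|x\|^2.$$

For small enough $\eta$, this forces $x=0$. ∎

### B.3. Proof of Proposition 3

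**Part 1.** Under $\rho_N$, the two states move independently given their current values. Stationarity of their joint law gives $C=P^*CP$ on $L^2(\pi)$, and hence $C=(P^*)^nCP^n$ for all $n$. Letting $n\to\infty$, the range of $C$ lies in the span of the eigenvectors of $P^*$ with eigenvalues of modulus one. Since $P$ is a contraction, each of these satisfies $Pf=\lambda f$ with $|\lambda|=1$.

For such $f$,

$$\mathbb E|f(s_1)-\lambda f(s_0)|^2=\|f\|_2^2-\|Pf\|_2^2=0.$$

So $A_yf=\lambda f$ for every $y$. Because $\ell$ has mean zero, $Lf=0$ and $Kf=0$. Thus $KC=0$, and $J$ has the same eigenvalues as $bC$. These have modulus at most $|b|<1$.

**Upper bounds in parts 2 and 3.** If $r=0$, only the term $d=0$ remains in Lemma 5, and $\Delta'_k\le a\iota_0\sqrt T\,e^{-k/T}$. Hence $k^*\le\frac12T\log T+O(T)$.

If $0<r<1$, put

$$\Lambda_T=\frac{(\log T)^2}{8\log(1/r)},\qquad\Theta(w)=\sum_{d\ge0}w^dr^{d(d-1)/2}.$$

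Completing the square in $d$ shows that

$$\log\Theta(w)\le(1+o(1))\frac{(\log w)^2}{2\log(1/r)}\qquad\text{as }w\to\infty.\tag{5}$$

Now $\Delta'_k\le a\iota_0\sqrt T\,e^{-k/T}\,\Theta(a\iota_0\sqrt k)$. For fixed $\zeta>0$ and $k=\lceil(1+\zeta)T\Lambda_T\rceil$, this gives $\log\Delta'_k\le(-\zeta+o(1))\Lambda_T$. So Lemma 5 applies for large $T$.

**Lower bounds in parts 2 and 3.** The signals are dependent, so $H$ has a mean-zero eigenfunction $\phi$ with $\|\phi\|_2=1$ and eigenvalue $\lambda_\phi\ne0$. In part 3, choose it with $|\lambda_\phi|=r$ and $\langle\phi,\ell\rangle\ne0$.

*Step 1: the state variable.* Fix $k,m\ge1$ and a function $F:Y^m\to[-1,1]$. Divide time into common epochs of $N=m+k$ periods, with phases $t=0,\dots,N-1$. Write $y_t$ for a firm's signal in phase $t$ of the current epoch.

In phase $t$, the summary holds $t$, a bit $z\in\{-1,1\}$, and the signals $y_0,\dots,y_{t-k-1}$. When the epoch ends, the summary receives $y_{m-1}$. It then erases its list of signals and draws a new bit with mean

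$$\tfrac12zF(y_0,\dots,y_{m-1})+\beta\phi(y_0).\tag{6}$$

Signals from a past epoch are discarded when they reach the summary. This is a state variable with recall $k$, and the firm always knows its past signals from the current epoch.

Let $\chi\in[-1,1]$ be the expected product of the two firms' values of $F$ under $\rho_N$. Set

$$\beta_0=\frac1{4\|\phi\|},\qquad\beta=\beta_0\sqrt{1-\chi/4}.$$

Then (6) lies in $(-1,1)$. So the summary pairs with equal phases and stored signal pairs in $Z$ form a closed communicating class.

In the stationary law, $\mathbb Ez=\frac12\mathbb EF\,\mathbb Ez$, so $\mathbb Ez=0$. The correlation $\kappa=\mathbb Ez^1z^2$ satisfies $\kappa=\frac14\chi\kappa+\beta^2\lambda_\phi$. Therefore

$$\kappa=\beta_0^2\lambda_\phi\ne0,$$

which does not depend on $F$, $k$ or $m$.

*Step 2: an unstable eigenvalue.* On $L^2(p^{\otimes m})$, define

$$R=c\kappa H^{\otimes m}\big(2-b\kappa H^{\otimes m}\big)^{-1},\qquad D_t\Psi=\mathbb E[\ell(y_t)\Psi\mid y_0,\dots,y_{t-1}],$$

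with $D_t=0$ for $t\ge m$. The operator $R$ is self-adjoint, and it preserves the space of functions of any given set of coordinates. Define a martingale by

$$G_0=1,\qquad G_{t+1}=G_t+\ell(y_t)\,RG_t,$$

and let $G=G_m$. It does not depend on $F$. I claim that if

$$\delta^N\|G\|_1\ge2,\tag{7}$$

then for $F=2\,\mathrm{sign}(G)/(\delta^N\|G\|_1)$, the matrix $J$ has eigenvalue $2$.

Let $\mathcal V$ be the space of functions $f_t(y_0,\dots,y_{t-1})$ of the phase and the current epoch's signals, taken to be the same for both firms. Both $\mathcal V$ and $\mathcal V\oplus z\mathcal V$ are invariant under $P$, $L$ and $C$. It suffices to find an eigenvector $zf$ in their quotient. There, $C$ maps $f_t$ to $\kappa H^{\otimes t}f_t$, and the second term of (6) drops out.

Define, backward in $t$,

$$\Psi_N=\tfrac12\delta^NF,\qquad\Psi_t=(I+RD_t)\Psi_{t+1}.$$

For $0\le t<N$, put

$$f_t=\delta^{-t}RD_t\Psi_{t+1},\qquad v_t=\delta^{-t}\,\mathbb E[\Psi_t\mid y_0,\dots,y_{t-1}].$$

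On functions of $y_0,\dots,y_{t-1}$, the adjoint $D_t^*$ multiplies by $\ell(y_t)$ when $t<m$. Hence

$$v_0=\big\langle1,(I+RD_0)\cdots(I+RD_{m-1})\Psi_N\big\rangle=\tfrac12\delta^N\,\mathbb E[GF]=1.$$

It follows that $zv=zf+\delta P(zv)$ in the quotient. For $t<N-1$, this is the recursion for $\Psi_t$. For $t=N-1$, it follows from (6) and $v_0=1$. In particular $f\ne0$, since $v\ne0$ and $I-\delta P$ is invertible.

Consequently $K(zf)=\delta L(zv)$, whose component in phase $t$ is $z\,\delta^{-t}D_t\Psi_{t+1}$. By the definitions of $f$ and $R$,

$$(2-bC)(zf)=cCK(zf).$$

So $C(b+cK)$ has eigenvalue $2$, as claimed.

*Step 3: the size of $G$.* Take $m=\lceil T\rceil$. Expanding the recursion gives $G=\sum_dG^{(d)}$, where

$$G^{(d)}=\sum_{t_1<\dots<t_d}g_d(y_{t_1},\dots,y_{t_d}),\qquad g_0=1,\qquad g_{d+1}=(Rg_d)\otimes\ell.$$

Let $\mathcal L$ be the span of $\{H^n\ell\}_{n\ge0}$. Its elements have mean zero, and $H$ has norm $r$ on it. By induction, $g_d\in\mathcal L^{\otimes d}$. So all summands are orthogonal, and $\|G^{(d)}\|_2^2=\binom md\|g_d\|_2^2$.

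If $r=0$, then

$$G=1+\frac{c\kappa}{2-b\kappa}\sum_{t<m}\ell(y_t).$$

By the central limit theorem, $\|G\|_1$ is at least a constant times $\sqrt T$. Since $\log(1/\delta)=1/T+O(T^{-2})$, condition (7) holds for some $k=\frac12T\log T-O(T)$. This proves part 2.

Now let $0<r<1$. On $\mathcal L^{\otimes d}$, the operator $R$ has norm at most $|c|r^d$. It also has the eigenvector $\phi^{\otimes d}$, with an eigenvalue of modulus at least $|c\kappa|r^d/3$. With $a_1=|c\kappa\langle\phi,\ell\rangle|/3>0$, induction gives

$$a_1^d\,r^{d(d-1)/2}\le|\langle g_d,\phi^{\otimes d}\rangle|\le\|g_d\|_2\le(|c|\iota_0)^d\,r^{d(d-1)/2}.$$

Use the lower bound with $d=\lfloor\log m/(2\log(1/r))\rfloor$, together with $\binom md\ge(m/d)^d$. This yields

$$\log\|G\|_2\ge\frac d2\log m-\frac{d^2}2\log\frac1r-O(d\log d)=(1-o(1))\Lambda_T.$$

Next I use the hypercontractive inequality for finite product spaces (O'Donnell 2014, Theorem 10.21). It states that a sum $f$ of functions of at most $d$ coordinates each satisfies $\|f\|_4\le a_2^d\|f\|_2$, where $a_2=\sqrt3\,(\min_yp(y))^{-1/4}$. Applying it to each $G^{(d)}$ and using (5),

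$$\log\|G\|_4\le\log\Theta\big(a_2|c|\iota_0\sqrt m\big)\le(1+o(1))\Lambda_T.$$

Hölder's inequality gives $\|G\|_1\ge\|G\|_2^3/\|G\|_4^2$. Therefore $\log\|G\|_1\ge(1-o(1))\Lambda_T$.

For fixed $\zeta\in(0,1)$ and $k=\lfloor(1-\zeta)T\Lambda_T\rfloor$, one has $\log\delta^N=-(1-\zeta+o(1))\Lambda_T$. So (7) holds for large $T$. This proves part 3.

**Part 4.** By Lemma 1 there is a public event $D$ whose standardized indicator $\psi$ satisfies $\langle\psi,\ell\rangle\ne0$. Let $\chi:Y\to\mathbb C$ equal one root of unity on $D$ and another off $D$. Let each firm's summary $\sigma$ be the running product of $\chi$ over its absorbed signals. This takes values in a finite group, and I take $\mathcal R$ to be the diagonal.

For any $k$, the function $f(\sigma,y_1,\dots,y_k)=\sigma\prod_j\chi(y_j)$ takes the same value for both firms. Thus $Cf=f$, and also $A_yf=\chi(y)f$. So $J$ has the eigenvalue

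$$b+c\,\frac{\delta\,\mathbb E[\ell\chi]}{1-\delta\,\mathbb E\chi},\tag{8}$$

which does not depend on $k$.

Evaluate (8) at $\chi=\exp\big(i(\pm\psi/\sqrt T+1/T)\big)$. Then

$$1-\delta\,\mathbb E\chi=\frac{3/2-i}T+O(T^{-3/2}),\qquad\mathbb E[\ell\chi]=\pm\frac{i\langle\psi,\ell\rangle}{\sqrt T}+O(T^{-1}).$$

The real part of (8) is therefore $\mp\frac4{13}c\langle\psi,\ell\rangle\sqrt T+O(1)$. For one choice of sign, it exceeds one for all large $T$. By continuity, this remains true when the two values of $\chi$ are replaced by nearby roots of unity. Hence, for every $k$, some pair with recall $k$ makes $\rho_N$ unstable. ∎
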